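# When Does Off-Policy Universal AI Need a World Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

AIXI is self-optimizing: whenever some policy can learn to act optimally in a countable class of environments from the experience of a historic policy, AIXI does too. The model-free universal agent AIQI lacks this property. We ask when the property requires a world model, in general reinforcement learning with finite alphabets and geometric discounting.

Our agent, AITD, receives a countable list of candidate optimal Q-functions and a countable list containing the historic policy. Call a policy *steady* if the probabilities of the actions it takes are almost surely bounded away from zero, as they are for deterministic policies. For steady historic policies we prove a model-free self-optimizing theorem. If AIXI succeeds whenever finitely many candidates are each given one consistent world model, then AITD succeeds in all consistent environments at once. This condition is also necessary. The construction is not effective.

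Neither restriction on the historic policy can be dropped. For every unsteady policy, after a fixed enlargement of the alphabets, there are three Q-functions for which AIXI succeeds on every countable class of consistent models but no policy succeeds in all consistent environments. For two suitable Q-functions, no single policy handles all the deterministic historic policies from which learning is possible.

## 1 Introduction

General reinforcement learning (GRL) studies agents whose environment may depend on the entire past. Its central object is the Bayesian agent AIXI (Hutter, 2005). One of the strongest guarantees for AIXI concerns learning from someone else's experience. Suppose a *historic policy* generates the data, and the learner must become ready to take over. Hutter (2002) proved that if any policy can do this throughout a countable environment class, then so can AIXI. This *self-optimizing theorem* needs no coverage or ergodicity assumption beyond the possibility of success.

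Kim and Lee (2026) recently showed that on-policy learning in GRL needs no world model. Their agent AIQI predicts its own returns and, under a grain of truth condition, is asymptotically $\varepsilon$-optimal. They also showed that AIQI is not self-optimizing. This failure could come from Monte Carlo evaluation, which learns the values of the wrong policy. It could also mean that Hutter's guarantee is out of reach without a world model.

We show that the answer depends on the historic policy, and we identify the dividing line. The learner is given a countable set $\mathcal Q$ of functions. All it knows about the environment is that its optimal Q-function belongs to $\mathcal Q$, which typically leaves uncountably many possibilities.

We construct Universal **AI** with **TD**-Induction (AITD), which weights the members of $\mathcal Q$ by betting on their temporal-difference errors. Suppose the historic policy is steady and comes from a known countable list. Then AITD is self-optimizing exactly when AIXI is self-optimizing for every choice of models for finitely many hypotheses. For every unsteady historic policy we build a problem, over slightly larger alphabets, on which no model-free agent matches AIXI. We also show that a model-free agent cannot in general do without information about the historic policy, although AIXI uses none.

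## 2 Background

### 2.1 General Reinforcement Learning

The sets $\mathcal A$ of actions, $\mathcal O$ of observations and $\mathcal R\subseteq[0,1]$ of rewards are finite. A percept is a pair $e=(o,r)\in\mathcal E:=\mathcal O\times\mathcal R$. Histories $h_{<t}=a_1e_1\cdots a_{t-1}e_{t-1}$ form the set $\mathcal H$, and $\varnothing$ is the empty history. An *outcome* is an infinite history.

A policy is a map $\pi:\mathcal H\to\Delta\mathcal A$, and an environment is a map $\nu:\mathcal H\times\mathcal A\to\Delta\mathcal E$. Together they define a law $\nu^\pi$ on outcomes.

Fix $\gamma\in(0,1)$. The value $V^\pi_\nu(h_{<t})$ is the expectation of $(1-\gamma)\sum_{j\ge0}\gamma^jr_{t+j}$ when $\pi$ and $\nu$ are started from $h_{<t}$. It is defined at every history. We write $Q^\pi_\nu$ for action-values and $V^*_\nu,Q^*_\nu$ for optimal values. The *optimality gaps*

$$\delta^\pi_\nu(h):=V^*_\nu(h)-V^\pi_\nu(h),\qquad \delta^\pi_\nu(h,a):=V^*_\nu(h)-Q^\pi_\nu(h,a)$$

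lie in $[0,1]$. The Bellman equations give $\delta^\pi_\nu(h)=\sum_a\pi(a|h)\,\delta^\pi_\nu(h,a)$ and

$$\delta^\pi_\nu(h,a)=V^*_\nu(h)-Q^*_\nu(h,a)+\gamma\sum_e\nu(e|ha)\,\delta^\pi_\nu(hae).\tag{1}$$

We use two classical facts throughout.

- A nonnegative supermartingale started at $1$ converges almost surely to a finite limit. It ever exceeds $c$ with probability at most $1/c$ (*Ville's inequality*).
- Almost surely, infinitely many events of an adapted sequence occur if and only if their conditional probabilities given the past have infinite sum (*Lévy's lemma*).

### 2.2 AIXI and the Self-Optimizing Property

**Definition 2.1 (Self-optimizing policy).** Let $\mathcal M$ be a class of environments and $\pi'$ a historic policy. A policy $\pi$ is *$\varepsilon$-self-optimizing* for $(\mathcal M,\pi')$ if, for each $\nu\in\mathcal M$,

$$\limsup_{t\to\infty}\delta^\pi_\nu(h_{<t})\le\varepsilon\qquad\nu^{\pi'}\text{-a.s.}$$

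It is *self-optimizing* if this holds with $\varepsilon=0$.

Here $\pi'$ produces the history, and the gap is the loss if $\pi$ takes over permanently at time $t$.

For countable $\mathcal M$ and a positive prior $w$, let $\xi$ be the Bayes mixture, so that $\xi^\pi=\sum_\nu w(\nu)\nu^\pi$. AIXI is an optimal policy for $\xi$. It does not depend on $\pi'$.

**Theorem 2.2 (Hutter, 2002, Theorem 7 and its proof).** *Let $\mathcal M$ be countable with a positive prior, and let $\pi'$ be any policy. AIXI is self-optimizing for $(\mathcal M,\pi')$ under either of the following conditions.*

1. *Some policy is self-optimizing for $(\mathcal M,\pi')$.*
2. *$\inf_\rho\sum_\nu w(\nu|h_{<t})\,\delta^\rho_\nu(h_{<t})\to0$ holds $\xi^{\pi'}$-a.s., where $\rho$ ranges over policies.*

The first statement is in the form used by Kim and Lee (2026). The second holds because AIXI attains the infimum and $w(\nu)/w(\nu|h_{<t})$ is a nonnegative $\nu^{\pi'}$-supermartingale.

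## 3 Universal AI with TD-Induction

**Definition 3.1 (Value class).** For $q:\mathcal H\times\mathcal A\to[0,1]$, let $\mathcal M(q):=\{\nu:Q^*_\nu=q\}$. A *value class* is a nonempty countable set $\mathcal Q$ of such functions, each with $\mathcal M(q)$ nonempty. We put $\mathcal M(\mathcal Q):=\bigcup_{q\in\mathcal Q}\mathcal M(q)$.

We call a guarantee *model-free* if it holds on all of $\mathcal M(\mathcal Q)$. Such a guarantee assumes nothing about the environment except its optimal values.

The action gap and the temporal-difference (TD) error of $q$ are

$$g_q(h,a):=\max_bq(h,b)-q(h,a),\qquad d_q(h,a,e):=(1-\gamma)r+\gamma\max_bq(hae,b)-q(h,a),$$

where $r$ is the reward in $e$. Let

$$C_q(h,a):=\Big\{p\in\Delta\mathcal E:\ \sum_ep(e)\,d_q(h,a,e)=0\Big\}.$$

The Bellman optimality equation has a unique bounded solution, so

$$\nu\in\mathcal M(q)\iff\nu(\cdot|ha)\in C_q(h,a)\ \text{ for all }h,a.\tag{2}$$

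For $q\in\mathcal Q$, each $C_q(h,a)$ is nonempty, compact and convex. By (2), a member of $\mathcal M(q)$ can be assembled by choosing a point of each of these sets independently.

A value hypothesis has no likelihood. It does claim that certain bets are fair, and we measure the evidence against it by the winnings from those bets.

**Definition 3.2 (Stakes and weights).** *Stakes* against $q$ are numbers $\lambda_q(h,a)\in[-\infty,\infty]$ with $1+\lambda_q(h,a)d_q(h,a,e)>0$ for all $h,a,e$. We use the convention $\pm\infty\cdot0=0$. Given a positive prior $(w_q)_{q\in\mathcal Q}$, the *capital* and the *weight* of $q$ are

$$K_q(h_{<t}):=\prod_{s<t}\big(1+\lambda_q(h_{<s},a_s)\,d_q(h_{<s},a_s,e_s)\big),\qquad W_q(h):=\frac{w_q}{\max\{1,K_q(h)\}}.$$

An infinite stake eliminates $q$ when a percept occurs that $q$ forbids.

A *test* for $q$ is a function $S:\mathcal H\to(0,\infty]$ with $S(\varnothing)=1$ and

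$$\sum_ep(e)S(hae)\le S(h)\quad\text{for all }h,a\text{ and }p\in C_q(h,a).$$

Countable convex combinations of tests are tests.

**Lemma 3.3 (Tests are TD bets).** *Every capital $K_q$ is a test for $q$. For every test $S$ for $q$, there are stakes with $K_q\ge S$.*

So if $\nu\in\mathcal M(q)$, then $K_q$ is a supermartingale under every policy $\pi$, and

$$\inf_tW_q(h_{<t})>0\qquad\nu^\pi\text{-a.s.}\tag{3}$$

It is tempting to act greedily on $\sum_qW_q\,q$. However, two actions can be optimal under every hypothesis while one of them leads to a disagreement that the data never resolves. AITD therefore treats actions differently according to whether the historic policy tries them.

Fix a *reference policy* $\pi'$, and call $\pi'(a|h)$ the *propensity* of $a$ at $h$. Let $\theta(h)$ be the largest number in $\{1,\frac12,\frac14,\dots\}\cup\{0\}$ that is at most the propensity of every action taken in $h$. An action is *familiar* at $h$ if its propensity is at least $\theta(h)$, and *novel* otherwise.

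An *option* at $h$ is either a familiar action $a$, or a pair $(a,\rho)$ of a novel action and a policy $\rho$, called its *plan*. The *cost* of an option under $q$ is

$$c_q(h,a):=g_q(h,a),\qquad c_q\big(h,(a,\rho)\big):=\sup_{\nu\in\mathcal M(q)}\delta^\rho_\nu(h,a).$$

Costs lie in $[0,1]$ and are determined by $q$ alone.

**Definition 3.4 (AITD).** Fix $\mathcal Q$, a prior, stakes and a reference policy. For each $h=h_{<t}$ and each action $a$ that is novel at $h$, fix a plan $\rho_{h,a}$ that minimizes $\sum_qW_q(h)\,c_q(h,(a,\rho))$ to within $1/t$. The AITD policy $\hat\pi$ is defined recursively along any history.

1. It is *committed* at time $t$ if there is an $s$ with $s<t\le2s$ such that it was not committed at time $s$ and $a_s$ was novel at $h_{<s}$. This $s$ is unique, and $\hat\pi$ then acts by $\rho_{h_{<s},a_s}$.
2. Otherwise it compares the familiar actions and the pairs $(a,\rho_{h_{<t},a})$. It takes the action of an option $\omega$ that minimizes $\sum_qW_q(h_{<t})\,c_q(h_{<t},\omega)$, breaking ties in a fixed order.

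When $\hat\pi$ is uncommitted and all actions are familiar, it is greedy for $\sum_qW_q\,q$.

Our theorems use the following two conditions.

**Definition 3.5 (Steady policy).** An outcome is *steady* for $\pi'$ if $\inf_t\pi'(a_t|h_{<t})>0$. The policy $\pi'$ is *steady* if, for every environment $\nu$, $\nu^{\pi'}$-almost every outcome is steady.

Steadiness concerns only the actions that are taken, so it is not a coverage condition. Deterministic policies are steady, and so are $\varepsilon$-greedy policies with a constant or summable exploration rate. With at least two actions, an exploration rate that tends to zero and has infinite sum gives an unsteady policy.

**Definition 3.6 (Bayes-learnability).** A *selection* on a finite nonempty set $F\subseteq\mathcal Q$ is a family $\boldsymbol\nu=(\nu_q)_{q\in F}$ with $\nu_q\in\mathcal M(q)$. The pair $(\mathcal Q,\pi')$ is *Bayes-learnable* if, for every selection, AIXI for the finite class $\{\nu_q:q\in F\}$ is self-optimizing under $\pi'$.

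By Theorem 2.2, the choice of positive prior does not matter here. Bayes-learnability only asks for a separate learner for each selection. That learner knows the full dynamics and has finitely many alternatives to consider.

## 4 Results

We establish the following.

- For steady historic policies from a given countable list, AITD is self-optimizing on all of $\mathcal M(\mathcal Q)$ exactly when the problem is Bayes-learnable (Theorem 4.8).
- For every unsteady historic policy, over enlarged alphabets, there is a Bayes-learnable problem with no model-free solution (Theorem 4.11).
- The countable list cannot be replaced by the set of all deterministic policies (Theorem 4.13).

Proofs that are not given in the main text appear in the appendix.

### 4.1 Refuting Hypotheses Jointly

Fix any policy $\pi'$ and a set $F\subseteq\mathcal Q$ of size $k\ge1$. For a selection $\boldsymbol\nu$ on $F$, put

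$$\kappa_{\boldsymbol\nu}(a,e|h):=\pi'(a|h)\prod_{q\in F}\nu_q(e|ha)^{1/k}.$$

These numbers sum to at most $1$ by the AM–GM inequality. The *overlap chain* moves from $h$ to $hae$ with probability $\kappa_{\boldsymbol\nu}(a,e|h)$ and is killed with the remaining probability. Let $m_{\boldsymbol\nu}(B)$ be the probability that the chain, started at $\varnothing$, survives forever and traces an outcome in $B$.

**Lemma 4.1 (Overlap is absolutely continuous).** *For each $q\in F$, every $\nu_q^{\pi'}$-null Borel set is $m_{\boldsymbol\nu}$-null.*

For $X\subseteq\mathcal H$, let $[X]$ be the set of outcomes with infinitely many prefixes in $X$. Call $X$ *$F$-negligible* if $m_{\boldsymbol\nu}([X])=0$ for every selection on $F$.

Negligibility is a statement about one selection at a time. We need tests that work for all selections together. The first step is a common certificate. A *potential* is a function $U:\mathcal H\to[0,1]$ with

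$$\sum_{a,e}\kappa_{\boldsymbol\nu}(a,e|h)\,U(hae)\le U(h)\quad\text{for all }h\text{ and all selections }\boldsymbol\nu\text{ on }F.\tag{4}$$

**Lemma 4.2 (Existence of potentials).** *If $X$ is $F$-negligible and $\eta>0$, there is a potential with $U(\varnothing)\le\eta$ that is eventually equal to $1$ along every outcome in $[X]$.*

The second step splits the certificate into one bet per hypothesis.

**Lemma 4.3 (Factorization).** *Let $C_1,\dots,C_k\subseteq\Delta\mathcal E$ be nonempty, compact and convex. Let $f:\mathcal E\to(0,\infty)$ satisfy*

$$\sum_ef(e)\prod_ip_i(e)^{1/k}\le1\quad\text{for all }p_1\in C_1,\dots,p_k\in C_k.$$

*For every $b>1$ there are $s_i:\mathcal E\to(0,\infty)$ such that $\sum_ep(e)s_i(e)\le1$ for all $p\in C_i$, and $\prod_is_i(e)^{1/k}\ge f(e)/b$ for all $e$.*

**Theorem 4.4 (Joint refutation).** *If $X$ is $F$-negligible, there are tests $S_q$ for $q\in F$ such that, in every environment $\mu$,*

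$$\max_{q\in F}S_q(h_{<t})\to\infty\qquad\mu^{\pi'}\text{-a.s. on }[X].$$

*Proof.* For $n\ge1$, take $U_n$ from Lemma 4.2 with $\eta=2^{-n}$. Define

$$Z_n(h):=2^{-n}+U_n(h),\qquad Z_n(h,a):=2^{-n}+\max_{(p_q)}\sum_eU_n(hae)\prod_qp_q(e)^{1/k},$$

where the maximum is over $p_q\in C_q(h,a)$. The maximizers can be chosen separately for each $a$. Hence (4) gives $\sum_a\pi'(a|h)Z_n(h,a)\le Z_n(h)$, and

$$A_n(h_{<t}):=\prod_{s<t}\frac{Z_n(h_{<s},a_s)}{Z_n(h_{<s})}$$

is a supermartingale under $\mu^{\pi'}$ for every $\mu$. By Ville's inequality and the Borel–Cantelli lemma, almost surely $\sup_tA_n(h_{<t})\le n^2$ for all large $n$.

For $h=h_{<t}$ and any $a$, the function $f(e)=Z_n(hae)/Z_n(h,a)$ satisfies the hypothesis of Lemma 4.3 for the sets $C_q(h,a)$. Apply that lemma with $b=2^{2^{-t}}$, and multiply the resulting factors along histories. This gives tests $S_{n,q}$. The numbers $b$ have product $2$, and the ratios telescope, so

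$$\max_{q\in F}S_{n,q}(h)\ \ge\ \prod_{q\in F}S_{n,q}(h)^{1/k}\ \ge\ \frac{Z_n(h)}{2Z_n(\varnothing)A_n(h)}.$$

We have $Z_n(\varnothing)\le2^{1-n}$, and $Z_n\ge1$ eventually along each outcome in $[X]$. Put $S_q:=\sum_nS_{n,q}/(n(n+1))$. Almost surely on $[X]$, for all large $n$,

$$\liminf_t\max_{q\in F}S_q(h_{<t})\ge\frac{2^n}{4n^3(n+1)}.$$

Let $n\to\infty$. ∎

### 4.2 Convergence of the Weighted Cost

Take $\pi'$ as the reference policy. For finite nonempty $F\subseteq\mathcal Q$, $\theta\in\{1,\frac12,\frac14,\dots\}$ and $\varepsilon\in\{1,\frac12,\frac13,\dots\}$, define the *conflict set*

$$X(F,\theta,\varepsilon):=\Big\{h:\ \theta(h)=\theta\ \text{ and }\ \sum_{q\in F}c_q(h,\omega)\ge\varepsilon\ \text{ for every option }\omega\text{ at }h\Big\}.$$

At these histories no option suits all of $F$.

**Lemma 4.5 (Conflicts are negligible).** *If $(\mathcal Q,\pi')$ is Bayes-learnable, then every $X(F,\theta,\varepsilon)$ is $F$-negligible.*

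An outcome in $[X(F,\theta,\varepsilon)]$ never contains an action of propensity below $\theta$. We can therefore make the models as unhelpful as possible after such actions without changing the overlap on these outcomes. AIXI must succeed for the altered selection too, and this justifies the worst-case cost of a novel action.

There are countably many conflict sets, so their tests can be combined. Let

$$\Phi(h):=\inf_\omega\sum_{q\in\mathcal Q}W_q(h)\,c_q(h,\omega),$$

where $\omega$ ranges over all options at $h$.

**Lemma 4.6 (The weighted cost vanishes).** *If $(\mathcal Q,\pi')$ is Bayes-learnable, there are stakes such that, in every environment $\mu$, $\Phi(h_{<t})\to0$ for $\mu^{\pi'}$-almost every steady outcome.*

### 4.3 The Self-Optimizing Theorem

**Theorem 4.7 (Optimality on steady outcomes).** *Let $\pi'$ be any policy such that $(\mathcal Q,\pi')$ is Bayes-learnable. Let $\hat\pi$ be AITD with reference policy $\pi'$ and the stakes of Lemma 4.6. For every $\nu\in\mathcal M(\mathcal Q)$, we have $\delta^{\hat\pi}_\nu(h_{<t})\to0$ for $\nu^{\pi'}$-almost every steady outcome.*

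*Proof.* Let $\nu\in\mathcal M(q)$ and $x_t:=\delta^{\hat\pi}_\nu(h_{<t})$. Fix a steady outcome on which (3) and Lemma 4.6 hold, and on which Lévy's lemma holds for the events $\{x_{t+1}>y\}$ for every rational $y$. This excludes only a null set.

The threshold $\theta(h_{<t})$ is nonincreasing and bounded away from zero, so it settles at some $\theta>0$. Every novel action lowers it. Hence only finitely many novel actions occur, and $\hat\pi$ is uncommitted at all large $t$.

Let $\omega_t$ be the option that $\hat\pi$ selects at such a time, and let $\hat a_t$ be its action. Then

$$c_t:=c_q(h_{<t},\omega_t)\le\frac{\Phi(h_{<t})+1/t}{W_q(h_{<t})}\to0.$$

Put $x:=\limsup_tx_t$, and fix a rational $y>x$.

Suppose $\hat a_t$ is novel. After taking it, $\hat\pi$ follows the associated plan through time $2t$. The later rewards have total weight $\gamma^{t+1}$, so $x_t\le c_t+\gamma^{t+1}$.

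Suppose $\hat a_t$ is familiar. The event $x_{t+1}>y$ occurs only finitely often, so Lévy's lemma gives

$$P_t:=\nu^{\pi'}(x_{t+1}>y\mid h_{<t})\to0.$$

The historic policy takes $\hat a_t$ with probability at least $\theta$. Given that action, the next gap therefore exceeds $y$ with probability at most $P_t/\theta$. By (1),

$$x_t\le c_t+\gamma\,(y+P_t/\theta).$$

The two cases give $x\le\gamma y$. Letting $y\downarrow x$ gives $x\le\gamma x$, so $x=0$. ∎

This yields our main result.

**Theorem 4.8 (AITD is self-optimizing).** *Let $\mathcal Q$ be a value class and $\Pi$ a countable set of steady policies. There is an AITD policy $\hat\pi$ such that, for each $\pi'\in\Pi$, the following are equivalent.*

- *(a) $\hat\pi$ is self-optimizing for $(\mathcal M(\mathcal Q),\pi')$.*
- *(b) Some policy is self-optimizing for $(\mathcal M(\mathcal Q),\pi')$.*
- *(c) For every countable $\mathcal M\subseteq\mathcal M(\mathcal Q)$ and every positive prior on it, AIXI is self-optimizing for $(\mathcal M,\pi')$.*
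- *(d) $(\mathcal Q,\pi')$ is Bayes-learnable.*

*Proof.* The implications (a)⇒(b) and (c)⇒(d) are immediate, and (b)⇒(c) is Theorem 2.2. It remains to choose $\hat\pi$ so that (d) implies (a).

Let $\pi_1,\pi_2,\dots$ list the members of $\Pi$ that satisfy (d). If there are none, there is nothing to prove. Let $\zeta$ be their Bayes mixture with positive weights $v_i$, so that $\nu^\zeta=\sum_iv_i\nu^{\pi_i}$ for every $\nu$.

For each selection, the same AIXI policy is self-optimizing under every $\pi_i$, and hence under $\zeta$. So $(\mathcal Q,\zeta)$ is Bayes-learnable.

The mixture is also steady. Under $\nu^{\pi_i}$, the product $\prod_{s\le t}\zeta(a_s|h_{<s})/\pi_i(a_s|h_{<s})$ is a supermartingale bounded below by $v_i$. Its factors are therefore positive and tend to $1$ almost surely. Since $\pi_i$ is steady, $\inf_t\zeta(a_t|h_{<t})>0$ holds $\nu^{\pi_i}$-a.s. for each $i$, and so $\nu^\zeta$-a.s.

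Apply Theorem 4.7 to $\zeta$. Its conclusion holds $\nu^\zeta$-a.s., and therefore $\nu^{\pi_i}$-a.s. for every $i$. ∎

For example, $\Pi$ may be the set of all computable steady policies. The theorem reduces a question about an uncountable class to Bayesian inference over finite classes. Here is one application.

**Corollary 4.9 (Covering greedy actions suffices).** *Let $\pi'$ be steady. Suppose that for each $q\in\mathcal Q$ there is a $\tau_q>0$ such that, at every history, some maximizer of $q(h,\cdot)$ has propensity at least $\tau_q$. Then some AITD policy is self-optimizing for $(\mathcal M(\mathcal Q),\pi')$.*

The historic policy in the counterexample of Kim and Lee (2026) has all its propensities bounded below. AITD therefore succeeds there with any value class that contains the true optimal Q-function.

Without steadiness, the first action after a takeover can still be learned.

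**Proposition 4.10 (The greedy action under any historic policy).** *Let $\pi'$ be any policy such that $(\mathcal Q,\pi')$ is Bayes-learnable. There are stakes such that every choice of $\hat a_t\in\arg\max_a\sum_qW_q(h_{<t})\,q(h_{<t},a)$ satisfies*

$$V^*_\nu(h_{<t})-Q^*_\nu(h_{<t},\hat a_t)\to0\qquad\nu^{\pi'}\text{-a.s., for all }\nu\in\mathcal M(\mathcal Q).$$

### 4.4 Unsteady Historic Policies

The later actions after a takeover cannot always be learned. To show this for an arbitrary unsteady policy, we need room for rewards and signals that the policy ignores. Enlarge the alphabets to

$$\mathcal A^+:=\mathcal A\times\{\text{wait},\text{stop}\},\qquad\mathcal O^+:=\mathcal E\times\{1,2,3\},\qquad\mathcal R^+:=\{0,1\}.$$

The *base* of an enlarged history is its projection to the $\mathcal A$ and $\mathcal E$ coordinates. The *lift* $\pi^+$ of $\pi'$ plays $(a,\text{wait})$, with $a$ drawn from $\pi'$ given the base.

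**Theorem 4.11 (Unsteady policies can require world models).** *Let $\pi'$ be any policy that is not steady. Over the enlarged alphabets there is a value class $\mathcal Q$ with three members such that:*

1. *for every countable $\mathcal M\subseteq\mathcal M(\mathcal Q)$ and every positive prior, AIXI is self-optimizing for $(\mathcal M,\pi^+)$;*
2. *for $\varepsilon<\gamma^2(1-\gamma)/8$, no policy is $\varepsilon$-self-optimizing for $(\mathcal M(\mathcal Q),\pi^+)$.*

In the construction, the only optimal action is at times one that the historic policy rarely takes. It can lead to a fork, where the agent must stop or continue.

Two of the hypotheses allow a trap behind the fork. The trap can be set so sparsely that, with positive probability, the data never shows it. A model-free agent must therefore eventually prepare to stop at forks.

Under the third hypothesis, stopping is wrong. Forks are rare under that hypothesis, but they can still occur infinitely often, each time after the agent has prepared to stop. AIXI escapes because its models specify when traps are set.

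**Corollary 4.12 (Dichotomy).** *A policy $\pi'$ is steady if and only if the following holds: for every value class $\mathcal Q$ over the enlarged alphabets such that $(\mathcal Q,\pi^+)$ is Bayes-learnable, some policy is self-optimizing for $(\mathcal M(\mathcal Q),\pi^+)$.*

*Proof.* Under $\pi^+$, in any enlarged environment, the base process has law $\nu^{\pi'}$, where $\nu$ is the conditional law of the next base percept given the base history and action. So if $\pi'$ is steady, then $\pi^+$ is steady and Theorem 4.8 applies. If $\pi'$ is not steady, Theorem 4.11 applies. ∎

### 4.5 Unknown Historic Policies

AITD depends on the list $\Pi$, whereas AIXI needs no such list. Some dependence is unavoidable.

**Theorem 4.13 (No agent serves all historic policies).** *There are a value class $\mathcal Q$ with two members and deterministic policies $\pi_s$, for $s\in\{0,1\}^\infty$, such that:*

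1. *for each $s$, some policy is self-optimizing for $(\mathcal M(\mathcal Q),\pi_s)$;*
2. *for $\varepsilon<\gamma(1-\gamma)/2$, no policy is $\varepsilon$-self-optimizing for $(\mathcal M(\mathcal Q),\pi_s)$ for all $s$.*

By part 1 and Theorem 2.2, AIXI on any countable subclass is self-optimizing under all the $\pi_s$ simultaneously. Recording the propensities of the observed actions would not help the model-free learner, because they all equal $1$.

## 5 Related Work

The closest results are the self-optimizing theorem of Hutter (2002) and the counterexample of Kim and Lee (2026). Thompson sampling (Leike et al., 2016) and Inq (Cohen et al., 2019) have on-policy guarantees for countable model classes. Ryabko and Hutter (2006) ask when countability can be lifted for on-policy average reward, which is a different criterion from ours. Kosoy (2017) proves a merging theorem for countably many convex sets of process laws. Our hypotheses are convex sets of this kind, but our question concerns decisions and the comparison with Bayesian learners.

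Q-learning converges off-policy in finite Markov decision processes when every state–action pair recurs (Watkins and Dayan, 1992). For offline learning with realizable value classes, Xie and Jiang (2021) give guarantees under strong coverage, and Foster et al. (2022) give sample-complexity barriers under weaker coverage. Sun et al. (2019) separate model-based from model-free exploration by sample complexity. Our separations concern whether learning is possible at all from one infinite trajectory. Theorem 4.13 is in the spirit of Robins and Ritov (1997), who show that uniformly good inference with a large nuisance parameter can require knowledge of the sampling design.

Richens et al. (2025) and Cifuentes (2026) extract world models from agents that are competent at many goals. We consider a single reward, and ask what prior information the learner needs.

Our tools have classical sources.

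- Testing between convex sets through a least favorable pair goes back to Huber and Strassen (1973). The two-set case of Lemma 4.3 is essentially the Hellinger test of Le Cam and Birgé (see Birgé, 2013). Our proof follows the saddle-point argument of Goldenshluger et al. (2015).
- Pairs of betting strategies whose product grows when two forecasters disagree appear in Vovk (2009), and with an imprecise forecaster in de Cooman and De Bock (2022).
- Lemma 4.2 uses the gambling arguments of Dubins and Savage (1965). It is related to the composite Ville theorem of Ruf et al. (2023).
- Lemma 3.3 is the standard duality between tests and bets (Shafer and Vovk, 2019).
- The waiting adversary in Theorem 4.11 resembles the one behind the non-determinacy of co-Büchi games with signals (Bertrand et al., 2017).

## 6 Discussion

### 6.1 Proof Technique

Two value hypotheses can disagree about the best action while their sets $C_q(h,a)$ intersect, so one-step distances between hypotheses do not decide what can be learned. Theorem 4.4 instead starts from an event about the whole trajectory and constructs bets from it. It handles any finite number of hypotheses. This matters because every pair of them may have a common good action while the whole set has none.

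The contraction in Theorem 4.7 plays the role of the chain of one-step gaps in Kim and Lee (2026). Their chain passes through every action, using the agent's own exploration. Ours passes only through familiar actions and ends at the first novel one.

### 6.2 Scope

We interpret "model-free" as a property of the agent's information and guarantee. AITD never estimates the percept distribution. It does plan against the Bellman constraints when it considers a novel action, and its stakes are defined through optimization over those constraints. We give no algorithm for the stakes and no convergence rate. All results assume geometric discounting and that $\mathcal Q$ contains the optimal Q-function exactly.

A particular choice of world models can be more informative than the value class, for instance by attaching a revealing observation to each hypothesis. Theorem 4.8 compares the value class with *all* choices of models. Likewise, the negative results concern all of $\mathcal M(\mathcal Q)$. They do not rule out agents that make further assumptions, such as computability of the environment.

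## 7 Conclusion

For a steady historic policy from a known countable list, a value class supports off-policy learning whenever every finite choice of consistent world models does, and bets on TD errors suffice to achieve it. Over enlarged alphabets, steadiness characterizes the historic policies for which this transfer always holds. Two questions remain open: when the stakes can be computed, and which parts of the theorem survive under growing effective horizons.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $\delta^\pi_\nu$ | Optimality gap of $\pi$ in $\nu$ |
| $\mathcal M(q)$ | Environments whose optimal Q-function is $q$ |
| $g_q$, $d_q$ | Action gap and TD error of $q$ |
| $C_q(h,a)$ | Percept laws under which $d_q$ has mean zero |
| $\lambda_q$, $K_q$, $W_q$ | Stakes, capital and weight |
| $\theta(h)$ | Propensity threshold for familiar actions |
| $c_q$, $\Phi$ | Cost of an option and least weighted cost |
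| $\kappa_{\boldsymbol\nu}$, $m_{\boldsymbol\nu}$ | Kernel and survival measure of the overlap chain |
| $[X]$ | Outcomes that visit $X$ infinitely often |

## Appendix B. Proofs for AITD

### Proof of Lemma 3.3

Fix $h,a$, and write $d(e)=d_q(h,a,e)$ and $C=C_q(h,a)$.

For a finite stake $\lambda$, the factor $1+\lambda d$ has mean $1$ under every $p\in C$. An infinite stake is allowed only if $d$ does not take both strict signs. In that case every $p\in C$ is supported on $\{d=0\}$, where the factor is $1$. So $K_q$ is a test.

Conversely, let $S$ be a test. If $S(h)<\infty$, put $s(e):=S(hae)/S(h)>0$. We find a stake $\lambda$ with $1+\lambda d\ge s$.

Suppose $d$ takes both strict signs. Then every percept has positive probability under some $p\in C$, so $s$ is finite. Linear programming duality gives

$$1\ge\max_{p\in C}\sum_ep(e)s(e)=\min\{y:\ y+\lambda d\ge s\text{ for some }\lambda\in\mathbb R\},$$

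and this provides $\lambda$.

Otherwise take $\lambda=+\infty$ if $d\ge0$ everywhere, and $\lambda=-\infty$ if not. Where $d(e)\ne0$, the factor is $+\infty$. Where $d(e)=0$, the point mass at $e$ lies in $C$, so $s(e)\le1$.

If $S(h)=\infty$, take $\lambda=0$. Induction on the length of the history gives $K_q\ge S$. ∎

### Proof of Lemma 4.1

An open set $G$ of outcomes is a disjoint union of cylinders, indexed by some $Y\subseteq\mathcal H$. The overlap chain reaches $h$ with probability $\prod_q\nu_q^{\pi'}(h)^{1/k}$. Hölder's inequality gives

$$m_{\boldsymbol\nu}(G)\le\sum_{h\in Y}\prod_{q\in F}\nu_q^{\pi'}(h)^{1/k}\le\prod_{q\in F}\nu_q^{\pi'}(G)^{1/k}.$$

A $\nu_q^{\pi'}$-null set lies in open sets of arbitrarily small $\nu_q^{\pi'}$-measure, and the other factors are at most $1$. ∎

### Proof of Lemma 4.2

A *cover from $h$* is a $[0,1]$-valued function on $h$ and its extensions that satisfies (4) there and is eventually $1$ along every outcome in $[X]$ through $h$. The constant $1$ is a cover. Let $u(h)$ be the infimum of $U(h)$ over covers $U$ from $h$. We must show that $u(\varnothing)=0$.

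Start the overlap chain at $h$, and pay $u(y)$ at its first visit $y$ to $X$ strictly after $h$. Pay $0$ if there is no such visit. Let $R(h)$ be the supremum of the expected payment over all selections on $F$.

Put $\bar R:=u$ on $X$ and $\bar R:=R$ off $X$. By (2), selections can be chosen independently at $h$ and on the subtrees of its children. Hence

$$\sum_{a,e}\kappa_{\boldsymbol\nu}(a,e|h)\,\bar R(hae)\le R(h)\quad\text{for all }h,\boldsymbol\nu.\tag{5}$$

*Step 1: $u\le R$.* Fix $h$ and $\eta>0$. Let $Y$ be the set of proper extensions of $h$ that are first visits to $X$ after $h$. For each $y\in Y$, choose a cover $U_y$ from $y$ with $U_y(y)\le u(y)+\eta$.

Define $U:=U_y$ on the subtree of each $y\in Y$. At every other history $h'$ of the subtree of $h$, including $h$ itself, define $U(h'):=\min\{1,R(h')+\eta\}$.

Every child $h''$ of such an $h'$ has $U(h'')\le\min\{1,\bar R(h'')+\eta\}$. Since $\kappa_{\boldsymbol\nu}$ has total mass at most $1$, (5) shows that (4) holds at $h'$. Every outcome in $[X]$ through $h$ meets $Y$. So $U$ is a cover from $h$, and $u(h)\le R(h)+\eta$. Let $\eta\downarrow0$.

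*Step 2: building a selection.* Fix $\eta>0$. Put $y_0:=\varnothing$, and let $y_j$ be the $j$-th nonempty history in $X$ that the chain visits.

From each possible $y_{j-1}$ until the next visit to $X$, use the kernels of a selection whose expected payment from $y_{j-1}$ is at least $R(y_{j-1})-\eta2^{-j}$. Each history belongs to exactly one such segment. By (2), these kernels form a single selection $\boldsymbol\nu$.

Step 1 and induction on $j$ give

$$\mathbb E\big[u(y_j)\,\mathbf 1\{y_j\text{ exists}\}\big]\ge u(\varnothing)-\eta\sum_{i\le j}2^{-i}.$$

Since $u\le1$, the chain makes at least $j$ visits with probability at least $u(\varnothing)-\eta$. Letting $j\to\infty$ gives $m_{\boldsymbol\nu}([X])\ge u(\varnothing)-\eta$. The left side is $0$ and $\eta$ is arbitrary, so $u(\varnothing)=0$. ∎

### Proof of Lemma 4.3

Let $x$ range over the real arrays $(x_i(e))$ with $\sum_ix_i(e)=0$ for each $e$. Let $p$ range over $\prod_iC_i$, and put

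$$\Psi(x,p):=\frac1k\sum_i\sum_ep_i(e)f(e)\exp(x_i(e)).$$

By the AM–GM inequality and its equality case,

$$\inf_x\Psi(x,p)=\sum_ef(e)\prod_ip_i(e)^{1/k}\le1.$$

If some $p_i(e)=0$, the contribution of $e$ is driven to zero by sending the other coordinates $x_j(e)$ to $-\infty$.

The function $\Psi$ is continuous, convex in $x$ and affine in $p$, and $p$ ranges over a compact convex set. The minimax theorem (Sion, 1958) therefore gives $\inf_x\max_p\Psi\le1$. Choose $x$ with $\max_p\Psi(x,p)\le b$, and set

$$M_i:=\max_{p_i\in C_i}\sum_ep_i(e)f(e)\exp(x_i(e))>0,\qquad s_i(e):=\frac{f(e)\exp(x_i(e))}{M_i}.$$

Then $s_i$ has mean at most $1$ under every member of $C_i$. Also $\frac1k\sum_iM_i=\max_p\Psi(x,p)\le b$. Hence

$$\prod_is_i(e)^{1/k}=\frac{f(e)}{\prod_iM_i^{1/k}}\ge\frac{f(e)}b.\qquad∎$$

### Proof of Lemma 4.5

Write $X=X(F,\theta,\varepsilon)$ and $k=|F|$.

*A nearly worst model.* For each $q,h,a,e$, choose $p^e\in C_q(h,a)$ that maximizes the probability of $e$. Define $\nu^\circ_q(\cdot|ha):=|\mathcal E|^{-1}\sum_ep^e$. By convexity and (2), $\nu^\circ_q\in\mathcal M(q)$. Moreover, $\nu(e|ha)\le|\mathcal E|\,\nu^\circ_q(e|ha)$ for every $\nu\in\mathcal M(q)$.

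Unroll (1) for $L$ steps. The action gaps $g_q$ are nonnegative and are the same in $\nu$ and $\nu^\circ_q$. So for every policy $\rho$,

$$\sup_{\nu\in\mathcal M(q)}\delta^\rho_\nu(h,a)\le|\mathcal E|^L\,\delta^\rho_{\nu^\circ_q}(h,a)+\gamma^L.$$

Choose $L$ with $k\gamma^L\le\varepsilon/2$, and put $\varepsilon':=\varepsilon/(2|\mathcal E|^L)$. The definition of $X$ gives

$$\sum_{q\in F}\delta^\rho_{\nu^\circ_q}(h,a)\ge\varepsilon'\quad\text{for all }h\in X,\text{ all novel }a\text{ and all }\rho.\tag{6}$$

*Altering a selection.* Let $\boldsymbol\nu$ be a selection on $F$. Set $\tilde\nu_q(\cdot|ha):=\nu_q(\cdot|ha)$ if every action in $ha$ has propensity at least $\theta$. Otherwise set $\tilde\nu_q(\cdot|ha):=\nu^\circ_q(\cdot|ha)$. By (2), $\tilde{\boldsymbol\nu}$ is a selection.

The two overlap chains have the same transition probabilities as long as all actions have propensity at least $\theta$. Every outcome in $[X]$ has this property throughout. Therefore $m_{\tilde{\boldsymbol\nu}}([X])=m_{\boldsymbol\nu}([X])$.

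*Using learnability.* Let $\bar\pi$ be AIXI for $\tilde{\boldsymbol\nu}$, and let $h\in X$. For a familiar action $a$,

$$\sum_{q\in F}\delta^{\bar\pi}_{\tilde\nu_q}(h,a)\ge\sum_{q\in F}g_q(h,a)\ge\varepsilon\ge\varepsilon'.$$

For a novel action $a$, the environment $\tilde\nu_q$ coincides with $\nu^\circ_q$ from $ha$ onward, so (6) gives the same lower bound. Averaging over $\bar\pi(\cdot|h)$ yields $\sum_{q\in F}\delta^{\bar\pi}_{\tilde\nu_q}(h)\ge\varepsilon'$. Thus

$$[X]\subseteq\bigcup_{q\in F}\big\{\delta^{\bar\pi}_{\tilde\nu_q}(h_{<t})\not\to0\big\}.$$

By Bayes-learnability, the event indexed by $q$ is $\tilde\nu_q^{\pi'}$-null. By Lemma 4.1, it is $m_{\tilde{\boldsymbol\nu}}$-null. Hence $m_{\boldsymbol\nu}([X])=0$. ∎

### Proof of Lemma 4.6

Enumerate the triples $(F,\theta,\varepsilon)$ by $n=1,2,\dots$. For the $n$-th triple, Lemma 4.5 and Theorem 4.4 give tests $S^{(n)}_q$ for $q\in F$. Put $S^{(n)}_q:=1$ for $q\notin F$.

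By Lemma 3.3, choose stakes with $K_q\ge\sum_n2^{-n}S^{(n)}_q$. Then $\mu^{\pi'}$-almost surely, for all triples,

$$X(F,\theta,\varepsilon)\text{ is visited infinitely often}\ \Longrightarrow\ \max_{q\in F}K_q(h_{<t})\to\infty.\tag{7}$$

Fix a steady outcome that satisfies (7), and let $\theta>0$ be the eventual value of $\theta(h_{<t})$. Suppose that $\Phi(h_{<t})\ge3\varepsilon$ for infinitely many $t$, where $1/\varepsilon$ is an integer. Choose a finite $F_0\subseteq\mathcal Q$ whose complement has prior mass at most $\varepsilon$, and let

$$F_t:=\{q\in F_0:\ K_q(h_{<t})\le1/\varepsilon\}.$$

The hypotheses outside $F_t$ have total weight at most $2\varepsilon$. Costs and weights are at most $1$. So at each of these times, $F_t$ is nonempty and $\sum_{q\in F_t}c_q(h_{<t},\omega)\ge\varepsilon$ for every option $\omega$.

Some set $F$ equals $F_t$ at infinitely many of these times. The outcome then visits $X(F,\theta,\varepsilon)$ infinitely often, with $\max_{q\in F}K_q\le1/\varepsilon$ at those visits. This contradicts (7). ∎

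### Proof of Corollary 4.9

We verify Bayes-learnability. Fix a selection on $F$ with mixture $\xi$, and put $\tau:=\min_{q\in F}\tau_q$. Let $\pi_q$ deterministically choose a maximizer of $q(h,\cdot)$ with propensity at least $\tau$. This policy is optimal in $\nu_q$.

Say that $q$ *survives* on an outcome if the posterior of $\nu_q$ has a positive limit. Almost surely some $q$ survives. On the event that $q$ survives, $\nu_q^{\pi'}$ has a positive density with respect to $\xi^{\pi'}$.

Blackwell and Dubins (1962) show that if $P\ll P'$, then the conditional laws of the future under $P$ and $P'$ merge in total variation, $P$-a.s. Apply this to each $\nu_q^{\pi'}\ll\xi^{\pi'}$. It follows that $\xi^{\pi'}$-a.s., for any survivors $q$ and $q'$, the total variation distance $D_t$ between $\nu_q^{\pi'}(\cdot|h_{<t})$ and $\nu_{q'}^{\pi'}(\cdot|h_{<t})$ tends to $0$.

Let $\rho\in\{\pi_q,\pi_{q'}\}$. By importance weighting, the expected $L$-step return of $\rho$ is the $\nu^{\pi'}$-expectation of a function with values in $[0,\tau^{-L}]$ that does not depend on $\nu$. So at $h_{<t}$,

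$$|V^\rho_{\nu_q}-V^\rho_{\nu_{q'}}|\le\tau^{-L}D_t+\gamma^L.$$

Since $L$ is arbitrary, this difference tends to $0$. Therefore

$$V^*_{\nu_{q'}}=V^{\pi_{q'}}_{\nu_{q'}}\le V^*_{\nu_q}+o(1)=V^{\pi_q}_{\nu_q}+o(1)\le V^{\pi_q}_{\nu_{q'}}+o(1).$$

Thus $\pi_q$ has vanishing gap in every surviving model, while the other models have vanishing posterior. Condition 2 of Theorem 2.2 holds, and Theorem 4.8 completes the proof. ∎

### Proof of Proposition 4.10

Use the conflict sets

$$X(F,\varepsilon):=\Big\{h:\ \min_a\sum_{q\in F}g_q(h,a)\ge\varepsilon\Big\}.$$

At such a history, the gaps of any policy sum to at least $\varepsilon$ over any selection on $F$. Bayes-learnability and Lemma 4.1 show that $X(F,\varepsilon)$ is $F$-negligible.

Repeat the proof of Lemma 4.6 with these sets, with the actions as options, and with costs $g_q$. That proof used steadiness only to fix $\theta$, which no longer appears. We obtain $\min_a\sum_qW_q(h_{<t})\,g_q(h_{<t},a)\to0$ almost surely. The action $\hat a_t$ attains this minimum, so (3) gives the claim. ∎

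## Appendix C. Proofs of the Separations

### Proof of Theorem 4.11

Choose a base environment $\mu$ in which the event $N:=\{\inf_t\pi'(a_t|h_{<t})=0\}$ has probability $p>0$.

**Keys.** We recursively assign to some base histories a distinguished action, called the *key*. Suppose that keys have been played $j$ times before time $t$. There is no key at $h_{<t}$ if a key was played at time $t-1$ or $t-2$, or if no action has propensity at most $2^{-j}$. Otherwise the key is a most likely action among those with propensity at most $2^{-j}$. Let $\beta_t$ be the propensity of the key, or $0$ if there is none.

We claim that, almost surely on $N$, keys are played infinitely often. Suppose they are played exactly $j$ times. Realized propensities are almost surely positive, so on $N$ actions of propensity at most $2^{-j}$ are taken infinitely often. Their total conditional probability is eventually at most $|\mathcal A|\beta_t$. Lévy's lemma gives first $\sum_t\beta_t=\infty$, and then infinitely many keys. This is a contradiction.

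Consequently $\beta_t\to0$ and $\sum_t\beta_t=\infty$ almost surely on $N$.

Choose deterministic times $1=T_1<T_2<\cdots$ with

$$\mu^{\pi'}\Big(N\cap\Big\{\sum_{T_i\le t<T_{i+1}}\beta_t<i\Big\}\Big)\le2^{-i}.$$

Put $\alpha_t:=(1-\gamma^2)/i$ for $T_i\le t<T_{i+1}$. Then $\alpha_t\to0$, and the Borel–Cantelli lemma gives

$$\sum_t\alpha_t\beta_t=\infty\quad\text{a.s. on }N.\tag{8}$$

**Phases.** Each enlarged history has a phase, initially Start. We call the $\{1,2,3\}$-coordinate of an observation its *signal*.

The phases Won and Lost are absorbing. In any other phase, a *final move* is an action flagged stop, or any action taken in the phase Trap. A final move leads to Won if its reward is $1$, and to Lost if its reward is $0$.

The remaining moves are waits, and they have the following effects.

- In Start, waiting with the key leads to Quiet, Low or Fork on signal $1$, $2$ or $3$ respectively.
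- In Fork, waiting leads to Trap on signal $3$, and to Clear otherwise.
- Every other wait in Start, Quiet, Low or Clear leads to Start.

**Hypotheses.** Let $\mathcal Q=\{q_0,q_1,q_2\}$. All three functions equal $1$ in Won and $0$ in Lost.

They also agree in Start. Waiting with the key has value $\gamma^2/2$, and any other wait has value $\gamma^3/2$. Stopping has value $0$ if there is a key, and $\gamma^2/2$ if there is none. So the optimal value of Start is always $\gamma^2/2$.

In the other phases, values depend on the action only through its flag. The table lists the pairs (wait, stop). In the row Low, $t$ is the time at which the key was played.

| Phase | $q_0$ | $q_1$ | $q_2$ |
|---|---|---|---|
| Quiet | $(\gamma^3/2,\ \gamma/2)$ | $(\gamma^3/2,\ \gamma/2)$ | $(\gamma^3/2,\ \gamma/2)$ |
| Low | $(\gamma^3/2,\ (1-\alpha_t)\gamma/2)$ | $(\gamma^3/2,\ \gamma/2)$ | $(\gamma^3/2,\ \gamma/2)$ |
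| Fork | $(\gamma,\ 0)$ | $(\gamma/2,\ \gamma/2)$ | $(\gamma/2,\ \gamma/2)$ |
| Clear | $(\gamma^3/2,\ 1)$ | $(\gamma^3/2,\ 1/2)$ | $(\gamma^3/2,\ 1/2)$ |
| Trap | $(1,\ 1)$ | $(1/2,\ 0)$ | $(0,\ 1/2)$ |

Since $\alpha_t\le1-\gamma^2$, stopping is optimal in Low. The constraints (2) are as follows.

- Rewards are $1$ in Won and $0$ in Lost.
- A final move pays $1$ with probability equal to its value.
- Every other move pays $0$ and may produce any observation, with one exception.

The exception is waiting with the key in Start under $q_0$. There the TD error is

$$(1-\gamma)r+\tfrac{\gamma^2}{2}\big(\mathbf 1\{\text{Fork}\}-\alpha_t\mathbf 1\{\text{Low}\}\big).$$

So the probability of Fork is at most $\alpha_t$ throughout $\mathcal M(q_0)$. Any law with reward $0$ and $\Pr(\text{Fork})=\alpha_t\Pr(\text{Low})$ is allowed. In particular, each $\mathcal M(q_i)$ is nonempty.

**AIXI succeeds.** Fix a countable $\mathcal M\subseteq\mathcal M(\mathcal Q)$ with mixture $\xi$. We bound the infimum in condition 2 of Theorem 2.2 at $h_{<t}$, phase by phase.

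- In Start with a key, wait with the key and then stop. The gap is at most $\alpha_t$ under $q_0$, and is $0$ under $q_1$ and $q_2$.
- In Start without a key, and in Quiet, Low, Clear, Won and Lost, stopping has gap $0$.
- In Fork, follow $\pi^+$ for one step and then stop. A loss occurs only if the next phase is Trap. The posterior-weighted gap is therefore at most $\xi^{\pi^+}(\text{Trap next}\mid h_{<t})$.

Trap occurs at most once on any outcome. By Lévy's lemma, the last bound tends to $0$ almost surely, and the single time spent in Trap does not affect the limit. This proves part 1.

**Every policy fails in some environment.** Fix a policy $\bar\pi$, and let $h$ be a Start history with a key. For $e\in\mathcal E$, let $h^e$ be the Fork history obtained by waiting with the key and receiving base percept $e$, signal $3$ and reward $0$.

Call $h$ *ready* if $\bar\pi$ stops with probability at least $1/2$ at $h^e$ for every $e$. Otherwise call $h$ *unready*, and fix a percept $e(h)$ for which this fails.

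Define $\nu_0\in\mathcal M(q_0)$ as follows. Base percepts are drawn from $\mu$. Rewards are as required for final moves and in the absorbing phases, and are $0$ otherwise. The signal is $1$, except after waiting with the key at a ready history. There it is $3$ with probability $\alpha_t/(1+\alpha_t)$, and $2$ otherwise.

Under $\nu_0^{\pi^+}$, the base has law $\mu^{\pi'}$ and no final move occurs. The phase is back at Start three steps after a key is played, so it is Start whenever a key exists.

At every Fork that is visited, $\bar\pi$ stops with probability at least $1/2$, so its gap is at least $\gamma/2$. If infinitely many Forks occur with positive probability, we are done.

Suppose instead that almost surely only finitely many Forks occur. By Lévy's lemma,

$$\sum_t\mathbf 1\{h_{<t}\text{ is ready}\}\,\frac{\alpha_t\beta_t}{1+\alpha_t}<\infty\qquad\nu_0^{\pi^+}\text{-a.s.}$$

Comparing this with (8) shows that unready histories occur infinitely often, almost surely on $N$.

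Recursively *mark* an unready history if its key has propensity at most $p2^{-i-2}$, where $i$ is the number of its marked proper prefixes. Almost surely on $N$ we have $\beta_t\to0$, so infinitely many marked histories occur. The probability that a key is ever played at a marked history is at most $\sum_{i\ge0}p2^{-i-2}=p/2$. Hence the event

$$G:=\{\text{infinitely many marked histories occur, and no key is played at any of them}\}$$

has $\nu_0^{\pi^+}$-probability at least $p/2$.

For $i=1,2$, define $\nu_i\in\mathcal M(q_i)$ by making three changes to $\nu_0$.

- Final moves pay according to $q_i$.
- Waiting with the key at a marked history $h$ leads surely to $h^{e(h)}$.
- Any wait at that history $h^{e(h)}$ leads surely to Trap.

Under $\pi^+$, these changes have no effect until a key is played at a marked history. So the three laws $\nu_i^{\pi^+}$ agree on $G$.

Let $h$ be marked. Every action other than waiting with the key has action gap at least $\gamma^2(1-\gamma)/2$ under both $q_1$ and $q_2$.

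If $\bar\pi$ does wait with the key, it waits again with probability greater than $1/2$ and reaches Trap. The law of the Trap history is the same under $\nu_1$ and $\nu_2$. The two action gaps there sum to $1/2$ for every action. By (1),

$$\delta^{\bar\pi}_{\nu_1}(h)+\delta^{\bar\pi}_{\nu_2}(h)\ge\min\{\gamma^2(1-\gamma),\ \gamma^2/4\}\ge\gamma^2(1-\gamma)/4.$$

On each outcome in $G$, one of the two gaps therefore has limit superior at least $\gamma^2(1-\gamma)/8$. For some $i\in\{1,2\}$, this happens with positive $\nu_i^{\pi^+}$-probability. This proves part 2. ∎

### Proof of Theorem 4.13

**Hypotheses.** Let $\mathcal A=\{\text{wait},1,2\}$, $\mathcal O=\{0,1\}^2$ and $\mathcal R=\{0,1\}$. A history is *live* if all its actions are waits and all its rewards are $0$. The first step that violates this ends the game. From then on, both hypotheses assign to every action the reward of that step.

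At a live history $h$, let $(x,y)$ be the last observation, with $(0,0)$ for the empty history. Put $u_0:=\gamma$ and $u_1:=1$. Let $\mathcal Q=\{q_1,q_2\}$, where

$$q_1(h,1)=u_x,\quad q_2(h,2)=u_y,\quad q_1(h,2)=q_2(h,1)=0,\quad q_i(h,\text{wait})=\gamma(1+\gamma)/2.$$

Action $i$ is the unique optimal action under $q_i$. At every live history,

$$g_{q_1}(h,a)+g_{q_2}(h,a)\ge\gamma(1-\gamma)\quad\text{for all }a.\tag{9}$$

The constraints (2) require actions $1$ and $2$ to pay $1$ with probability equal to their value. They also require the last reward to repeat after the game ends.

For a wait with reward $0$ and new observation $(x,y)$, the TD errors are

$$d_{q_1}=\gamma(1-\gamma)\big(x-\tfrac12\big),\qquad d_{q_2}=\gamma(1-\gamma)\big(y-\tfrac12\big).$$

So $q_1$ allows reward $0$, a fair bit $x$ and an arbitrary $y$. Likewise $q_2$ allows reward $0$, a fair bit $y$ and an arbitrary $x$.

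**Historic policies.** At a live history, $\pi_s$ waits if $x_{<t}=s_{<t}$ or $y_{<t}=s_{<t}$. In every other case it plays $1$.

**Each $\pi_s$ permits learning.** Let $\bar\pi_s$ play $1$ if $y_{<t}=s_{<t}$, and $2$ otherwise. After the game ends, all gaps are $0$. So we need only consider outcomes that stay live forever.

Put $b:=\gamma(1-\gamma)/2$. After a wait at a live history, the TD error $d_{q_1}$ is constant on the event $\{r_t=0,\ x_t=s_t\}$, with absolute value $b$. It has absolute value at most $1$ everywhere, and it has mean zero in $\mathcal M(q_1)$. So this event has conditional probability at most $1/(1+b)<1$.

In $\mathcal M(q_1)$, almost every outcome that stays live therefore has $x_t\ne s_t$ for some $t$. Since $\pi_s$ keeps waiting, such an outcome has $y=s$, and $\bar\pi_s$ always plays $1$.

In $\mathcal M(q_2)$, the same argument gives $y_t\ne s_t$ for some $t$, and $\bar\pi_s$ plays $2$ from then on. In both cases the gap is eventually $0$. This proves part 1.

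**No policy works for all $s$.** Let $\nu_{1,s}\in\mathcal M(q_1)$ answer a wait at a live history $h_{<t}$ with reward $0$, a fresh fair bit $x_t$, and $y_t=s_t$. Define $\nu_{2,s}\in\mathcal M(q_2)$ by exchanging $x$ and $y$. Under $\pi_s$, both environments stay live forever.

If $s$ is drawn uniformly, then $\nu_{1,s}^{\pi_s}$ and $\nu_{2,s}^{\pi_s}$ average to the same law $P$. Under $P$, the observations are independent and uniform.

Fix a policy $\bar\pi$, and put $\bar g_i(h):=\sum_a\bar\pi(a|h)\,g_{q_i}(h,a)$. This function does not depend on $s$. By (9), there is an $i\in\{1,2\}$ with

$$P\Big(\limsup_t\bar g_i(h_{<t})\ge\gamma(1-\gamma)/2\Big)\ge\tfrac12.$$

So for some $s$, this event has $\nu_{i,s}^{\pi_s}$-probability at least $1/2$. Finally, $\delta^{\bar\pi}_{\nu_{i,s}}\ge\bar g_i$ by (1). This proves part 2. ∎
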